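# Subexponential barriers for scaling generic tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor scaling is a geodesically convex optimization problem, and its known algorithms are governed by two parameters, the *diameter* and the *gap*. Franks and Reichenbach (CCC 2021) constructed sparse tensors for which these parameters are exponentially bad in the local dimension $n$. Algorithms for the quantum marginal problem, however, scale a *random* tensor in $(\mathbb C^n)^{\otimes d}$ to a prescribed, possibly non-uniform, target. We show that for such inputs the barrier has size exactly $2^{\Theta(\sqrt n)}$, in the following sense.

For every $d\ge3$ we exhibit a non-uniform target with denominator $O(n^{3/2})$ such that, with probability $0.99$, a Gaussian tensor has diameter $\Omega(2^{\sqrt n}\log(1/\varepsilon))$ for all $\varepsilon$ below an absolute constant. Conversely, for fixed $d$ and with high probability, the diameter is at most $2^{O(\sqrt n)}N\log(N/\varepsilon)$ for all feasible targets with denominator $N$. We also show that the largest integer coefficient needed to describe the quantum marginal polytope is $2^{\Theta(\sqrt n)}$, and that the gap for denominators $N\ge n^{3/2}$ is $2^{-\Theta(\sqrt n)}/N$. In these last two statements the constants do not depend on $d\geq 3$.

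## 1 Introduction

The one-body quantum marginal problem asks which tuples of spectra occur as the marginals of a tensor. It is a basic question of quantum information theory, and for three parties it describes the asymptotic support of the Kronecker coefficients. The optimization approach draws a tensor at random and minimizes a geodesically convex function on its orbit [BFG+18, BFG+19].

Two quantities control this approach. The *diameter* is the distance one must travel to reach an approximate minimizer. The *gap* is the precision at which an approximate solution certifies an exact one. Franks and Reichenbach [FR21] found $3$-tensors with diameter $2^{\Omega(n)}$ and $d$-tensors with gap $2^{-\Omega(nd)}$. Their tensors are very sparse, and they point to evidence that such witnesses are rare. It is therefore natural to ask how much of their barrier remains when the tensor is random and only the target is adversarial. We give the following answer.

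i) A superpolynomial barrier remains. There are explicit targets with polynomial denominators for which the diameter and the inverse gap are $2^{\Omega(\sqrt n)}$. The diameter bound already holds at constant precision.

ii) For fixed $d$ and polynomial denominators, the order $\sqrt n$ of the exponent cannot be improved. For the gap, the exponential dependence on $d$ disappears altogether.

Below we fix the setting, discuss the diameter and then the gap, and outline the proof techniques.

### 1.1 The generic setting: scaling to prescribed marginals

**Targets and the marginal polytope.** A *target* is a tuple $p=(p^1,\dots,p^d)$ of nonincreasing probability vectors in $\mathbb R^n$. It has *denominator* $N$ if $Np$ is integral. The *marginals* of a tensor $w\in(\mathbb C^n)^{\otimes d}$ are the matrices $M_\ell M_\ell^\dagger$, where $M_\ell$ is its $\ell$-th flattening, of size $n\times n^{d-1}$. We call the tensor factors *parties*.

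The targets that are spectra of the marginals of a unit tensor form a rational convex polytope $\Delta_{n,d}$ [NM84]. It is the moment polytope of a generic tensor, and $\Delta_{n,3}$ is the *Kronecker polytope*.

**The optimization problem.** Let $B$ be the group of $d$-tuples of invertible lower triangular matrices, acting by $b\cdot v=(b^1\otimes\dots\otimes b^d)v$. Put $x(b)=(\log|b^\ell_{ii}|^2)_{\ell,i}$ and
$$f_{v,p}(b)=\log\|b\cdot v\|^2-p\cdot x(b).$$
Up to conventions, this is the logarithmic capacity objective of [BFG+18]. It is a geodesically convex function of the positive definite tuple $b^\dagger b$. Its gradient vanishes when $b\cdot v/\|b\cdot v\|$ has marginals $\operatorname{diag}(p^\ell)$. For the uniform target it is the logarithm of the objective in [FR21], after normalizing determinants.

A *Gaussian tensor* has independent standard complex normal entries.

#### 1.1.1 Diameter bounds

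The distance of $b^\dagger b$ from the identity is $\|\log b^\dagger b\|_F$, where tuples are read as block diagonal matrices. Accordingly, we define the diameter
$$D_{v,p}(\varepsilon)=\inf\big\{\|\log b^\dagger b\|_F:\ f_{v,p}(b)\le\inf\nolimits_B f_{v,p}+\varepsilon\big\}.$$

**Known bounds.** For the uniform target and $\varepsilon\le\exp(-Cn^2\log n)$, [FR21] gives $3$-tensors with diameter $\Omega(2^{n/3}\log(1/\varepsilon))$. The general upper bounds of [BFG+19] are exponential in $n$. The iteration bounds for trust region methods [BFG+19] and interior point methods [HNW23] are linear in the diameter, up to logarithms.

**Main theorem.**

**Theorem 1.1.** *Let $d\ge3$ and $n\ge4$, and let $v\in(\mathbb C^n)^{\otimes d}$ be Gaussian.*

*(a) There is a target $p\in\Delta_{n,d}$ with a denominator $N\le8n^{3/2}$ that has the following property. For every $\beta>0$ there is $\varepsilon_0>0$, depending only on $\beta$, such that with probability at least $1-\beta$,*
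$$D_{v,p}(\varepsilon)\ge2^{\sqrt n-5}\log(1/\varepsilon)\qquad\text{for all }0<\varepsilon\le\varepsilon_0 .$$

*(b) There is a constant $C$, depending only on $d$, such that with probability at least $1-C2^{-n}$,*
$$D_{v,p}(\varepsilon)\le2^{C\sqrt n}\,N\log(N/\varepsilon)$$
*for all $N$, all $p\in\Delta_{n,d}$ with denominator $N$, and all $0<\varepsilon\le1/2$.*

**Implications of Theorem 1.1 and relation to the literature.** By (a), a method that starts at the identity and takes steps of polynomial length needs $2^{\Omega(\sqrt n)}$ steps to come within a small constant of the infimum, on most tensors. This is consistent with [BFG+18], which in polynomial time only makes the *gradient* small.

The lower bound of [FR21] has a larger exponent and a uniform target, while ours holds for random tensors and constant precision. Neither implies the other. By (b), their exponent cannot be attained by random tensors with polynomial denominators. We do not know whether the factor $N$ in (b) is necessary.

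#### 1.1.2 Gaps: the geometry of the marginal polytope

Define the *generic gap* by
$$\gamma_{n,d}(N)=\min\big\{\|p-q\|_1:\ q\in\Delta_{n,d},\ p\notin\Delta_{n,d}\text{ a target with denominator }N\big\},$$
with $\min\emptyset=\infty$. Suppose that $\Delta_{n,d}$ is cut out from the set of targets by integer inequalities $a\cdot p\ge\tau$ with $\|a\|_\infty\le M$. An infeasible target with denominator $N$ violates one of them by at least $1/N$, so
$$\gamma_{n,d}(N)\ge1/(NM).\tag{1.1}$$

**Known bounds.** The facets of $\Delta_{n,3}$ have coefficients of $O(n\log n)$ bits [BCMW17], and Hadamard's inequality improves this to $O(n)$ bits. In general, the gap is at least $\exp(-O(dn\log(nN)))$ [BFG+18, Theorem 1.12]. Explicit facet lists are available for qubits [HSS03] and for small formats [Kly04, VW17, BDR25].

**Main theorem.**

**Theorem 1.2.** *There is an absolute constant $C$ such that the following holds for all $d\ge3$ and $n\ge2$.*

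*(a) The polytope $\Delta_{n,d}$ is cut out from the set of targets by inequalities $a\cdot p\ge\tau$ whose coefficients are integers of absolute value at most $2^{C\sqrt n}$. Hence $\gamma_{n,d}(N)\ge2^{-C\sqrt n}/N$.*

*(b) If $n\ge4$ and $N\ge n^{3/2}$, then $\gamma_{n,d}(N)\le2^{4-\sqrt n}/N$. Hence, for $n\ge4$, every description by integer inequalities has a coefficient of absolute value at least $2^{\sqrt n-4}$.*

**Implications of Theorem 1.2 and relation to the literature.** The algorithm of [BFG+18, Corollary 1.9] distinguishes $p\in\Delta_{n,d}$ from $p$ being $\varepsilon$-far from $\Delta_{n,d}$, with running time polynomial in $1/\varepsilon$. Theorem 1.2 determines the precision at which this promise problem becomes the exact one. Inverse polynomial precision does not suffice, even for targets written in unary.

On the other hand, the tensors of [FR21] have moment polytopes that miss the uniform target, of denominator $n$, by only $2^{-\Omega(nd)}$. Part (a) shows that generic tensors are much better behaved in both $n$ and $d$.

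#### 1.1.3 Proof techniques

The construction uses one of Klyachko's basic inequalities [Kly04], with coefficients $0,1,2,4,\dots$. Points that make such an inequality tight come from Young diagrams, as in Manivel's work on additive tableaux [Man15]. The relations $2^{s-1}+2^{s-1}=2^s+0$ produce the same repeated halving as the array of Kravtsov used in [FR21]. In our setting $m$ halvings require dimension $m^2$.

The matching bounds show that this quadratic loss is unavoidable. A generic $3$-tensor does not vanish on a cube of side much larger than $\sqrt n$, in any basis. A similar dimension count governs the generic subrank [DMZ22]. Likewise, only a few weights lie below a facet [VW17], which [BDR25] uses to enumerate facets. We turn these facts into a condition on linear systems that we call *thinness*, and we prove that thin systems have solutions of size $2^{O(\sqrt n)}$.

For the diameter, we write a point as a combination of small integer vectors and discard a small part of the combination. This step adapts the proximity argument of [CGST86], and is close in spirit to the commutative diameter bound of [SV19].

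### 1.2 Organization of the paper

Section 2 proves Theorem 1.2 and Section 3 proves Theorem 1.1. The appendix contains two estimates for Gaussian tensors. Throughout, we identify an index $(i_1,\dots,i_d)\in[n]^d$ with the *weight* $\omega=(e_{i_1},\dots,e_{i_d})\in(\mathbb R^n)^d$.

## 2 The geometry of generic scaling problems

We begin with the construction for Theorem 1.2(b). We then prove a general bound for thin systems, and apply it to the facets to obtain part (a).

### 2.1 The construction

Let $d=3$, $n\ge4$ and $m=\lfloor\sqrt n\rfloor$. Here and in Section 3.1, we index the first two parties by $0,\dots,n-1$. Put $a_0=0$ and $a_i=2^{i-1}$ for $i\ge1$. The *energy* of a pair $(i,j)$ is $a_i+a_j$. List the energies of all pairs as $E_1\le E_2\le\cdots$, and define
$$H(\lambda,\mu,\nu)=\sum_ia_i\lambda_i+\sum_ja_j\mu_j-\sum_{k=1}^nE_k\nu_k .$$
Let $Y$ be a Young diagram, that is, a downward closed set of pairs, with $|Y|\le n$. We write $\chi(Y)$ for the triple consisting of its row lengths, its column lengths, and $e_1+\dots+e_{|Y|}$.

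**Lemma 2.1.** *The form $H$ is nonnegative on the cone $\mathbb R_{\ge0}\Delta_{n,3}$, and this cone contains every $\chi(Y)$.*

*Proof.* Consider a tensor with marginals $\operatorname{diag}\lambda,\operatorname{diag}\mu,\operatorname{diag}\nu$. The joint marginal $\rho$ of its first two parties has eigenvalues $\nu$, padded with zeros. With $A=\operatorname{diag}(a)$, von Neumann's trace inequality gives
$$a\cdot\lambda+a\cdot\mu=\operatorname{tr}\rho(A\otimes I+I\otimes A)\ge\sum_kE_k\nu_k .$$
For the second claim, choose a bijection $k:Y\to\{1,\dots,|Y|\}$. The tensor $\sum_{(i,j)\in Y}e_i\otimes e_j\otimes e_{k(i,j)}$ has diagonal marginals, with diagonals $\chi(Y)$. ∎

For $0\le s<m$, let $Y_s=\{0,\dots,s\}^2$. For $s\ge1$, let $Y_s'$ and $Y_s''$ be the Young diagrams obtained by moving the corner $(s,s)$ to $(s+1,0)$ and to $(0,s+1)$, respectively.

For $s\ge1$, the pairs of energy less than $2^s$ form the set $Y_s\setminus\{(s,s)\}$. The pairs of energy exactly $2^s$ are the three positions of the corner. Therefore
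$$Y_s,\ Y_s',\ Y_s''\ \text{ are exactly the sets of }(s+1)^2\text{ pairs of least total energy.}\tag{2.1}$$
In particular, $H(\chi(Y_s))=0$. This also holds for $s=0$. With $\theta_s=e_0-2e_s+e_{s+1}$, we have
$$\chi(Y_s')+\chi(Y_s'')-2\chi(Y_s)=(\theta_s,\theta_s,0),\qquad\sum_{s=1}^{m-1}2^{-s}\theta_s=e_0-e_1+2^{1-m}(e_m-e_0).\tag{2.2}$$

*Proof of Theorem 1.2(b).* Since $N\ge m^3$, there is an integer $t\ge0$ such that each of the three components of
$$\Lambda=t\chi(Y_0)+\sum_{s=1}^{m-1}\chi(Y_s)$$
sums to $N$. Define $p$ and $q$ by
$$Np=\Lambda+(e_0-e_1,\ e_0-e_1,\ 0),\qquad Nq=\Lambda+\sum_{s=1}^{m-1}2^{-s}(\theta_s,\theta_s,0).$$
Passing from $\Lambda$ to $Np$ replaces the partitions $(2,2)$ in $\chi(Y_1)$ by $(3,1)$, so $p$ is a target. Since $H(Np)=-2$, we have $p\notin\Delta_{n,3}$.

By (2.2), $Nq$ is a nonnegative combination of vectors $\chi(Y)$, so $q\in\Delta_{n,3}$. Again by (2.2), $\|p-q\|_1=2^{3-m}/N\le2^{4-\sqrt n}/N$.

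For $d>3$, append $d-3$ copies of $(1,0,\dots,0)$ to both $p$ and $q$. A party whose marginal has rank one splits off as a tensor factor, so membership is unchanged. The claim about coefficients follows from (1.1). ∎

### 2.2 Thin linear systems

Let $J$ be a finite set with *labels* $r:J\to\{1,2,\dots\}$. Assume that for every $t>0$, at most $ct$ elements have label at most $t$.

**Definition 2.2.** Let $K\ge1$. A vector in $\mathbb Z^J$ is *$K$-thin* if it can be written as
$$\pm e_{j_1}\pm\dots\pm e_{j_k}+\alpha e_j+\alpha'e_{j'},\qquad k\ge0,\quad\alpha,\alpha'\in\{0,\pm1\},$$
where
$$k\,r(j_i)\max\{r(j_i),r(j)\}\le K\qquad\text{for all }i\in[k].$$
Indices may repeat. We call the first $k$ terms *light*, and the last two the first and second *heavy* terms.

**Proposition 2.3.** *If all rows of $A$ are $K$-thin, then the cone $\{z\in\mathbb R^J:Az\ge0\}$ is generated by integer vectors with entries of absolute value at most $2e^{24c\sqrt K}$.*

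The bound does not depend on $|J|$.

*Proof.* We first give the two heavy terms opposite signs, using the doubling trick of [HMNT93]. Let $\tilde J=J\times\{+,-\}$, with labels inherited from $J$. Write $[\pm e_j]=e_{(j,\pm)}$ and $[0]=0$. Replace each row $u_1+\dots+u_k+u+u'$ of $A$, with heavy terms $u,u'$, by the two rows
$$\sum_i[u_i]+[u]-[-u']\qquad\text{and}\qquad-\sum_i[-u_i]-[-u]+[u'].$$
Call the resulting matrix $\tilde A$.

Consider the map $y\mapsto(y_{(j,+)}-y_{(j,-)})_j$. The value of an old row at the image of $y$ is the sum of the values of the two new rows at $y$. Moreover, $z$ has the preimage $y_{(j,\pm)}=\pm z_j/2$, at which the two new rows agree. So the map sends $\{\tilde Ay\ge0\}$ onto $\{Az\ge0\}$. By Cramer's rule, applied in each orthant, it now suffices to bound the minors of $\tilde A$ by $e^{24c\sqrt K}$.

Let $S$ be an $s\times s$ submatrix of $\tilde A$. A column with label greater than $\sqrt K$ contains no light term. If it contains at most one heavy term, then either $\det S=0$, or we can expand along it without changing $|\det S|$. So we may assume that each such column contains at least two nonzero heavy terms.

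Let $1\le t\le\sqrt K$. At least $s-2cK/t$ columns have label greater than $K/t$. They account for all but at most $4cK/t$ of the $2s$ heavy terms of the chosen rows. A row with a light term of label at least $t$ has $r(j)\le K/t$, so its first heavy term is one of these exceptions. Such a row has at most $K/t^2$ light terms. If $d_j$ denotes the number of light terms in column $j$ of $S$, it follows that
$$\sum_{j:\,r(j)\ge t}d_j\le4cK^2/t^3.\tag{2.3}$$

Now expand $\det S$ multilinearly, choosing from each row either one light term or the sum of the heavy terms. Each resulting matrix has at most one $+1$ and one $-1$ per row, so its determinant is $0$ or $\pm1$. The determinant vanishes unless the chosen light terms lie in distinct columns. Hence $|\det S|\le\prod_j(1+d_j)$.

For $r(j)\le\sqrt K$, put $\vartheta_j=r(j)^4/K^2\le1$. Then $\log(1+d_j)\le\vartheta_jd_j+\log(1/\vartheta_j)$. Using $r^4\le\sum_{t=1}^r4t^3$ and (2.3), we get $\sum_j\vartheta_jd_j\le16c\sqrt K$. Finally,
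$$\sum_j\log\frac1{\vartheta_j}\le4\int_0^{\sqrt K}\big|\{j\in\tilde J:r(j)\le t\}\big|\,\frac{dt}t\le8c\sqrt K .$$
Together these give $\log|\det S|\le24c\sqrt K$. ∎

### 2.3 Facets are solutions of thin systems

We use the theorem of Vergne and Walter for the group $\mathrm{SU}(n)^d\times\mathrm U(1)$. It requires $\Delta_{n,d}$ to have the full dimension $d(n-1)$. This holds for $d\ge3$, because any two parties may have an arbitrary common spectrum while all other marginals have rank one.

**Theorem 2.4** ([VW17, Theorem 1.1]). *Let $d\ge3$. A target $p$ lies in $\Delta_{n,d}$ if and only if $a\cdot p\ge\tau$ for all $(a,\tau)\in(\mathbb R^n)^d\times\mathbb R$ with the following two properties.*

1. *The weights with $a\cdot\omega=\tau$ affinely span a hyperplane in the affine hull of all weights.*
2. *There is a tensor $\psi$, supported on these weights, for which $X\mapsto\sum_\ell X^\ell\psi$ is a bijection onto the space of tensors supported on $\{\omega:a\cdot\omega<\tau\}$. Here $X^\ell$ acts on party $\ell$, and $X$ ranges over the tuples of strictly lower triangular matrices with $X^\ell_{ij}=0$ unless $a^\ell_i<a^\ell_j$.*

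Fix such a pair $(a,\tau)$. After shifting each $a^\ell$ and adjusting $\tau$, we may assume that $\min_ia^\ell_i=0$. In each party, choose a *ground index* at which this minimum is attained.

An *excitation* is a pair $u=(\ell,i)$ whose *value* $a(u)=a^\ell_i$ is positive. A *configuration* is a set $\sigma$ of excitations in distinct parties, and its energy is $E(\sigma)=\sum_{u\in\sigma}a(u)$. Placing the ground index in all other parties turns $\sigma$ into a weight. We call $\sigma$ *low* if $E(\sigma)<\tau$. For a set $W$ of excitations, let $\operatorname{low}(W)$ be the number of low configurations contained in $W$.

The next lemma is what makes the final bound independent of $d$.

**Lemma 2.5.** *Every set $W$ of excitations satisfies $\operatorname{low}(W)\le4n(|W|+2)$.*

*Proof.* Choose $W$ to maximize $\varrho=\operatorname{low}(W)/(|W|+2)$, and put $s=|W|$. Call a low configuration $\sigma\subseteq W$ *exposed* if $E(\sigma)+a(u)=\tau$ for some excitation $u$ in a party that does not meet $W$.

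By property 2, the coordinates of $\sum_\ell X^\ell\psi$ at the low configurations are linearly independent functions of $X$. If $\sigma\subseteq W$ is not exposed, the parties that do not meet $W$ contribute nothing to its coordinate, by the support condition on $\psi$. So this coordinate depends only on the rows of $X$ indexed by $W$ and by the ground indices of the parties meeting $W$. These are at most $2s$ rows. Hence at most $2s(n-1)$ low configurations in $W$ are not exposed.

Suppose that exposed configurations exist. Let $E^*$ be their largest energy, and let $u$ be a corresponding excitation. Adding $u$ to $W$ creates one new low configuration for each $\sigma\subseteq W$ with $E(\sigma)<E^*$. By the choice of $W$, there are at most $\varrho$ such $\sigma$.

It remains to count the configurations in $W$ of energy exactly $E^*$. At most $s+1$ of them have fewer than two elements. Each of the others has at least two subsets obtained by deleting one element. These subsets have energy below $E^*$, and each arises at most $s$ times. So there are at most $s\varrho/2$ others. Altogether,
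$$\varrho(s+2)\le2s(n-1)+\varrho+(s+1)+s\varrho/2,$$
which gives $\varrho\le4n$. ∎

Next we define labels. A *$t$-reserve* for an excitation $u$ is a set of at most $3t$ excitations, each of value less than $a(u)$, with the following property: at least $t$ of them remain after deleting up to two parties other than the party of $u$. Let $r(u)-1$ be the largest integer $t\ge0$ for which $u$ has a $t$-reserve, and fix such a reserve $R(u)$. The label of a positive value $\alpha$ is $r(\alpha)=\min\{r(u):a(u)=\alpha\}$.

**Lemma 2.6.** *For every integer $t\ge1$, at most $3t$ values have label at most $t$.*

*Proof.* Otherwise there are $3t+1$ excitations with distinct values and labels at most $t$. If one party contains $t+1$ of them, the smaller $t$ form a $t$-reserve for the largest of these. If no party does, the smallest $3t$ form a $t$-reserve for the remaining one. In both cases some label exceeds $t$, a contradiction. ∎

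**Lemma 2.7.** *There is an absolute constant $C_0$ with the following property. Let $\sigma=\{u_1,\dots,u_k\}$ be a configuration of energy $\tau$, with $k\ge2$. Put $r_i=r(u_i)$ and assume $r_1\ge\dots\ge r_k$. If $k=2$, put $r_3=1$. Then $kr_2r_3\le C_0n$.*

*Proof.* We build low configurations in four steps, skipping the first if $k=2$.

1. Choose at most one element of $R(u_3)$, outside the parties of $u_1$ and $u_2$.
2. Choose at most one element of $R(u_2)$, outside the parties of $u_1$ and of the first choice.
3. Choose at most one element of $R(u_1)$, outside the parties of the first two choices.
4. Choose a subset of $\{u_4,\dots,u_k\}$ that avoids the parties of these three choices.

In each of the first three steps, the excluded parties differ from the party of the excitation being replaced. So the four steps offer at least $r_3$, $r_2$, $r_1$ and $2^{k-6}$ options.

The union of the choices is a low configuration with at most $k$ elements, and each configuration arises at most $(k+1)^3$ times. All of them lie in the union $W$ of $\sigma$ and the reserves used, and
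$$|W|+2\le9(r_1-1)+k+2\le3(k+1)r_1 .$$
Lemma 2.5 now gives $r_2r_3\le768\,n\,(k+1)^42^{-k}$. The claim follows because $k(k+1)^42^{-k}$ is bounded. ∎

*Proof of Theorem 1.2(a).* Let $J$ consist of the distinct positive values and one further element $*$ with label $1$. By Lemma 2.6, we may take $c=4$.

For each weight with $a\cdot\omega=\tau$, let $\sigma$ be the set of excitations occurring in it, and consider the equation
$$\sum_{u\in\sigma}z_{a(u)}-z_*=0 .$$
This equation is $C_0n$-thin. For $|\sigma|\le1$ all its terms can be taken heavy. Otherwise we take $u_2$ and $u_1$ as the first and second heavy terms and apply Lemma 2.7, noting that $r(a(u))\le r(u)$.

The system has the nonzero solution $z_\alpha=\alpha$, $z_*=\tau$. Conversely, any solution defines a pair $(a',\tau')$, by replacing each positive value $\alpha$ with $z_\alpha$ and $\tau$ with $z_*$. By property 1, there is a scalar $t$ with $a'\cdot\omega-\tau'=t(a\cdot\omega-\tau)$ for all weights. Evaluating at configurations with at most one element gives $(a',\tau')=t(a,\tau)$.

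So the solutions form a line. Proposition 2.3, applied to the equations and their negatives, shows that a positive multiple of $(a,\tau)$ is integral with entries at most $2e^{96\sqrt{C_0n}}$. The gap bound follows from (1.1). ∎

## 3 Diameter bounds for random tensors

We first derive the lower bound from the construction in Section 2.1. We then reduce the upper bound to a gradient estimate, which we prove last.

### 3.1 The lower bound

The idea is that an approximate minimizer must shrink index $1$ relative to index $0$ in the first two parties. The three diagrams $Y_s,Y_s',Y_s''$ then force the logarithm of the shrinking factor to double from index $s$ to index $s+1$.

*Proof of Theorem 1.1(a).* We first treat $d=3$.

**The target.** Put $c_s=\lceil m^3/(s+1)^4\rceil$, and define the target $p=(\lambda,\mu,\nu)$ by
$$Np=c_0\chi(Y_0)+\sum_{s=1}^{m-1}c_s\big(2\chi(Y_s)+\chi(Y_s')+\chi(Y_s'')\big).$$
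Here $N=c_0+4\sum_{s\ge1}c_s(s+1)^2\le8m^3$, so $N/c_s\le8(s+1)^4$. By Lemma 2.1, $p\in\Delta_{n,3}$.

For a tensor $w$, let $w_k=(w_{ijk})_{i,j}$ be its slices, and let $\xi_k=w_1\wedge\dots\wedge w_k$. The coordinates of $\xi_k$ are the minors $\det_Y(w)$, indexed by sets $Y$ of $k$ pairs. Put $\pi_Y=|\det_Y(w)|^2/\|\xi_{|Y|}\|^2$. We abbreviate its values at $Y_s,Y_s',Y_s''$ by $\pi_s,\pi_s',\pi_s''$.

For a Young diagram $Y$ and $b\in B$, triangularity gives
$$|\det\nolimits_Y(b\cdot v)|^2=e^{\chi(Y)\cdot x(b)}\,|\det\nolimits_Y(v)|^2.\tag{3.1}$$
Consider the polynomial
$$F=\det\nolimits_{Y_0}^{c_0}\ \prod_{s\ge1}\big(\det\nolimits_{Y_s}^2\det\nolimits_{Y_s'}\det\nolimits_{Y_s''}\big)^{c_s}.$$
It has degree $N$, and $F(v)\ne0$ almost surely. For $w=b\cdot v/\|b\cdot v\|$, equation (3.1) gives
$$Nf_{v,p}(b)=\log|F(v)|^2-\log|F(w)|^2.\tag{3.2}$$

**The infimum.** We factor
$$|F(w)|^2=\pi_0^{c_0}\cdot\prod_{s\ge1}(\pi_s^2\pi_s'\pi_s'')^{c_s}\cdot\Big(\|\xi_1\|^{2c_0}\prod_{s\ge1}\|\xi_{(s+1)^2}\|^{8c_s}\Big).$$
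We have $\pi_0\le1$. Since $\pi_s+\pi_s'+\pi_s''\le1$, we also have $\pi_s^2\pi_s'\pi_s''\le1/64$. By Hadamard's inequality and the weighted AM–GM inequality, the last factor is at most
$$\prod_k\|w_k\|^{2N\nu_k}\le\prod_k\nu_k^{N\nu_k}.$$

All these bounds can be approached simultaneously, as follows.

1. Choose diagonal $b^1,b^2$ such that $\pi_s:\pi_s':\pi_s''=2:1:1$ for all $s\ge1$. This is done successively, by adjusting the two entries with index $s+1$.
2. Multiply both by $\operatorname{diag}(e^{-ta_i})$ and let $t\to\infty$. Then $\pi_0\to1$, and by (2.1), $(\pi_s,\pi_s',\pi_s'')\to(\frac12,\frac14,\frac14)$.
3. Choose $b^3$ by Gram–Schmidt so that the first $m^2$ slices are orthogonal with squared norms $\nu_k$, and the remaining slices are arbitrarily small. This changes none of the $\pi_Y$.

By (3.2), every $b$ with $f_{v,p}(b)\le\inf f_{v,p}+\varepsilon$ therefore satisfies
$$\pi_0\ge e^{-8\varepsilon},\qquad64\,\pi_s^2\pi_s'\pi_s''\ge e^{-8\varepsilon(s+1)^4}.\tag{3.3}$$

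**Doubling.** Fix such a $b$, with $\varepsilon\le1/20$. Write $x=x(b)$ and $z_i=x^1_0+x^2_0-x^1_i-x^2_i$.

The function $G(w)=(w_{001}w_{111}-w_{011}w_{101})/w_{001}^2$ satisfies $|G(w)|^2=e^{-z_1}|G(v)|^2$. By (3.3), the entries of $w_1/w_{001}$ other than the $(0,0)$ entry have total squared modulus at most $e^{8\varepsilon}-1\le10\varepsilon$. Thus $|G(w)|^2\le40\varepsilon$, and
$$z_1\ge\log(1/\varepsilon)-\log40-Z_0,\qquad Z_0:=-\log|G(v)|^2 .$$
For $s\ge1$, let $Z_s$ be the value of $\log\big(\pi_s^2/(\pi_s'\pi_s'')\big)$ at $v$. By (2.2) and (3.1), its value at $w$ is $Z_s+z_{s+1}-2z_s$. Since $\pi_s',\pi_s''\le1$, inequality (3.3) gives
$$z_{s+1}-2z_s\ge-Z_s-\log64-8(s+1)^4 .$$
Summing with weights $2^{-s}$, we obtain, for an absolute constant $C_1$,
$$2^{1-m}z_m=z_1+\sum_{s=1}^{m-1}2^{-s}(z_{s+1}-2z_s)\ge\log(1/\varepsilon)-C_1-\sum_{s=0}^{m-1}2^{-s}|Z_s|.\tag{3.4}$$

**The random terms.** For $s\ge1$, the three minors in $Z_s$ share all rows but one. Conditioned on the shared rows, they are independent centered complex Gaussians of equal variance. So the law of $Z_s$ depends on neither $s$ nor $n$, and it is integrable. The law of $Z_0$ is also fixed and integrable.

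Hence the last sum in (3.4) has expectation $O(1)$, and it is $O(1/\beta)$ with probability at least $1-\beta$. On this event, $z_m\ge2^{m-2}\log(1/\varepsilon)$ for all $\varepsilon\le\varepsilon_0(\beta)$.

The diagonal entries of a triangular matrix lie, in modulus, between its extreme singular values. Therefore $z_m\le4\|\log b^\dagger b\|_F$. As $m>\sqrt n-1$, this proves the claim for $d=3$.

**More parties.** For $d>3$, append copies of $(1,0,\dots,0)$ to $p$ to obtain $\hat p$. Let $v'=(v_{ijk1\dots1})_{i,j,k}$, which is a Gaussian $3$-tensor. Triangularity gives $f_{v,\hat p}(b)\ge f_{v',p}(b^1,b^2,b^3)$. Equality is approached by taking $b^\ell=\operatorname{diag}(1,t,\dots,t)$ for $\ell>3$ and letting $t\to0$. So the two infima agree, and $D_{v,\hat p}\ge D_{v',p}$. ∎

### 3.2 The upper bound

From here on, implied constants may depend on $d$. Put $\delta=1/(12(d+1)^2n^d)$.

**Definition 3.1.** A tensor $v$ is *spread* if the following holds for every tuple $U$ of unitary matrices and all nonempty sets $I_1,\dots,I_d\subseteq[n]$ with $\prod_\ell|I_\ell|\ge2n\sum_\ell|I_\ell|$: some entry of $U\cdot v$ in the box $I_1\times\dots\times I_d$ has modulus greater than $\delta\|v\|$.

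Randomness enters only through the next lemma, which is proved in the appendix.

**Lemma 3.2.** *With probability $1-O(2^{-n})$, a Gaussian tensor $v$ is spread and satisfies $\inf f_{v/\|v\|,p}\ge-L$ for all $p\in\Delta_{n,d}$, where $L=2n^3+\log(2n^d)$.*

Rescaling $v$ does not change the diameter. So fix a spread unit tensor $v$ and a target $p$ with denominator $N$ such that $\inf f_{v,p}\ge-L$.

We work in one flat at a time. Fix unitary matrices $U^\ell$. For $x\in(\mathbb R^n)^d$, choose $b\in B$ with $(b^\ell)^\dagger b^\ell=(U^\ell)^\dagger e^{\operatorname{diag}x^\ell}U^\ell$. Every element of $B$ arises in this way for some $U$ and $x$, and $\|\log b^\dagger b\|_F=\|x\|_2$.

The leading $k\times k$ minor of $((b^\ell)^\dagger b^\ell)^{-1}$ is $\prod_{i\le k}|b^\ell_{ii}|^{-2}$. Hence $f_{v,p}(b)$ equals
$$h(x)=\log\sum_\omega q_\omega e^{\omega\cdot x}+\sum_{\ell=1}^d\sum_{k=1}^n\kappa^\ell_k\log\det\big((Q^\ell_k)^\dagger e^{-\operatorname{diag}x^\ell}Q^\ell_k\big).\tag{3.5}$$
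Here $q_\omega=|(U\cdot v)_\omega|^2$, the matrix $Q^\ell_k$ consists of the first $k$ columns of $U^\ell$, and $\kappa^\ell_k=p^\ell_k-p^\ell_{k+1}\ge0$ with $p^\ell_{n+1}=0$. Note that $\sum_kk\kappa^\ell_k=1$. By the Cauchy–Binet formula, $h$ is convex.

**Proposition 3.3.** *There are $R_0=2^{O(\sqrt n)}N$ and $T_0=L+O(\log n)$, independent of $U$, with the following property. If $T\ge T_0$ and $x$ minimizes $h$ on the ball $\|x\|_2\le R_0T$, then $\|\nabla h(x)\|_2=O(n^de^{-T})$.*

*Proof of Theorem 1.1(b).* Let $h_T$ be the minimum of $h$ on the ball of radius $R_0T$. The gradient at a minimizer $x$ is either zero, or a negative multiple of $x$ with $x$ on the boundary. Convexity and Proposition 3.3 therefore give $h_{T+1}\ge h_T-O(R_0n^de^{-T})$ for $T\ge T_0$. Summing these inequalities yields
$$h_T-\inf h=O(R_0n^de^{-T}).$$
This is at most $\varepsilon/2$ for some $T=L+O(\sqrt n)+\log(N/\varepsilon)$.

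Apply this to a flat that contains an $\varepsilon/2$-approximate minimizer of $f_{v,p}$. We get $D_{v,p}(\varepsilon)\le R_0T$. Since $L=O(n^3)$, this is the claimed bound. ∎

### 3.3 Proof of the gradient estimate

We first replace each determinant in (3.5) by a single linear form. For $I\subseteq[n]$, write $x(I)=\sum_{i\in I}x_i$.

**Lemma 3.4.** *Let $Q$ be an $n\times k$ matrix with orthonormal columns, and let $\varphi(x)=\log\det(Q^\dagger e^{-\operatorname{diag}x}Q)$. For every $x\in\mathbb R^n$ and $T>\log n$, there is a set $I$ of size $k$ such that $-x(I)\ge\varphi(x)-kT$ and*
$$\nabla\varphi(x)\cdot z\ge-z(I)-ne^{-T}(z_1-z_n)\qquad\text{for all nonincreasing }z\in\mathbb R^n.$$

*Proof.* The matrix $P=e^{-\operatorname{diag}x/2}Q\,(Q^\dagger e^{-\operatorname{diag}x}Q)^{-1/2}$ has orthonormal columns. Its rows $P_i$ satisfy $\partial_i\varphi(x)=-\|P_i\|^2$.

Scan the rows in order. Put $i$ into $I$ if the squared distance of $P_i$ from the span of the previously selected rows is at least $e^{-T}$. Let $\Pi$ be the orthogonal projection onto the span of the rows selected up to step $t$. Then
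$$\sum_{i\le t}\|P_i\|^2\le\sum_{i\le n}\|\Pi P_i\|^2+ne^{-T}=|I\cap[t]|+ne^{-T}.\tag{3.6}$$
The selected rows are linearly independent, so the case $t=n$ gives $|I|=k$. Summation by parts turns (3.6) into the claimed gradient bound. The other claim follows from
$$e^{-kT}\le|\det P_I|^2=e^{-x(I)-\varphi(x)}|\det Q_I|^2\le e^{-x(I)-\varphi(x)}.\qquad∎$$

*Proof of Proposition 3.3.* Take $T_0=L+2\log(1/\delta)$ and write $R=R_0T$; we choose $R_0$ in Step 3. Put $\eta=\|\nabla h(x)\|_2$. We may assume $\eta>0$, so that $\|x\|_2=R$ and $\nabla h(x)=-\eta x/R$. After permuting the rows of each $U^\ell$, we may also assume that each $x^\ell$ is nonincreasing.

Let $\tau=\log\sum_\omega q_\omega e^{\omega\cdot x}$, so $|\tau|\le dR$. The numbers $\pi_\omega=q_\omega e^{\omega\cdot x-\tau}$ sum to one. Call $\omega$ *significant* if $\pi_\omega\ge e^{-T}$. Since $q_\omega\le1$, a significant weight satisfies
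$$\omega\cdot x-\tau\ge-T.\tag{3.7}$$

**Step 1: significant weights are thin.** Cut each $x^\ell$ into blocks wherever consecutive entries differ by more than $2T$. Label the blocks of each party $1,2,\dots$ in order.

Let $\omega$ be significant, and let $r_1,\dots,r_d$ be the labels of the blocks it uses. Without loss of generality, $r_1\le\dots\le r_d$. We claim that
$$r_1\cdots r_{d-1}\le4dn.\tag{3.8}$$
This is clear if $r_d=1$. Otherwise, every $\omega'$ in the box $[r_1]\times\dots\times[r_{d-1}]\times[r_d-1]$ satisfies $\omega'\cdot x\ge\omega\cdot x+2T\ge\tau+T$. Since $\pi_{\omega'}\le1$, it follows that $q_{\omega'}\le e^{-T}\le\delta^2$. As $v$ is spread, $r_1\cdots r_{d-1}(r_d-1)<2ndr_d$. This gives (3.8).

Let $J$ consist of all blocks and one further element $*$ with label $1$, so that we may take $c=d+1$. We regard elements of $\mathbb R^J$ as pairs $(z,z_*)$, where $z\in(\mathbb R^n)^d$ is constant on blocks. By (3.8), the forms
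$$A_\omega(z,z_*)=\omega\cdot z-z_*,\qquad\omega\text{ significant},$$
are $4d^2n$-thin, with the blocks of labels $r_{d-1}$ and $r_d$ as heavy terms. The inequalities stating that each $z^\ell$ is nonincreasing have only two terms, so they are thin as well.

**Step 2: an approximate solution.** Apply Lemma 3.4 to each determinant in (3.5) to obtain sets $I^\ell_k$. Define
$$\Phi(z,z_*)=z_*-\sum_{\ell,k}\kappa^\ell_k\,z^\ell(I^\ell_k).$$
The form $N\Phi$ has integer coefficients, and the coefficients of $\Phi$ have total absolute value $d+1$. By Lemma 3.4,
$$\Phi(x,\tau)\ge h(x)-dT\ge-(d+1)T.$$

Obtain $y\in\mathbb R^J$ from $(x,\tau)$ by raising each entry of $x$ to the largest entry of its block. Then $\|y-(x,\tau)\|_\infty\le2nT$, so $\Phi(y)\ge-O(nT)$. By (3.7), $A_\omega(y)\ge-T$ for all significant $\omega$.

**Step 3: an exact solution.** Consider the cone in $\mathbb R^J$ defined by the following conditions:

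- each $z^\ell$ is nonincreasing;
- $A_\omega\ge0$ for the significant $\omega$ with $A_\omega(y)\ge0$;
- $A_\omega\le0$ for the other significant $\omega$.

This cone contains $y$. By Proposition 2.3, we can write $y=\sum_gt_gg$, where $t_g\ge0$ and the $g$ are integer vectors of the cone with $\|g\|_\infty\le M=2^{O(\sqrt n)}$.

Suppose that $A_\omega(y)<0$. Then all the $A_\omega(g)$ are nonpositive integers, so the $g$ with $A_\omega(g)<0$ have total coefficient at most $T$. Delete these $g$ for every such $\omega$. This moves $y$ by at most $n^dMT$ in the maximum norm. Afterwards $\Phi\ge-O(n^dMT)$.

Each remaining $g$ with $\Phi(g)<0$ has $\Phi(g)\le-1/N$. Lowering the coefficients of these $g$ by a total of $O(Nn^dMT)$ therefore makes $\Phi$ nonnegative.

We obtain $(z,z_*)$ such that each $z^\ell$ is nonincreasing,
$$A_\omega(z,z_*)\ge0\ \text{ for all significant }\omega,\qquad\Phi(z,z_*)\ge0,\tag{3.9}$$
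and $\|(z,z_*)-(x,\tau)\|_2=O(n^{d+1}M^2NT)$. Choose $R_0=2^{O(\sqrt n)}N$ so that this distance is at most $R/2$.

**Step 4: conclusion.** All entries of $(z,z_*)$ are $O(R)$, and the weights that are not significant have total mass at most $n^de^{-T}$. By (3.9),
$$\sum_\omega\pi_\omega\,\omega\cdot z\ge z_*-O(n^de^{-T}R).$$
Adding the gradient bounds of Lemma 3.4 gives
$$\nabla h(x)\cdot z\ge\Phi(z,z_*)-O(n^de^{-T}R)\ge-O(n^de^{-T}R).$$
On the other hand, $\|z-x\|_2\le R/2$ implies $\nabla h(x)\cdot z=-\eta\,x\cdot z/R\le-\eta R/2$. Hence $\eta=O(n^de^{-T})$. ∎

## A Proof of Lemma 3.2

By a Chernoff bound, $\|v\|^2\le2n^d$ except with probability $(2/e)^{n^d}\le2^{-n}$. We bound the probability that this inequality holds and one of the two conclusions fails.

**Spreadness.** Fix sizes $k_1,\dots,k_d$ with $S:=\prod_\ell k_\ell\ge2n\sum_\ell k_\ell$. A box of $U\cdot v$ of this format is $(A_1\otimes\dots\otimes A_d)v$, where $A_\ell$ is a $k_\ell\times n$ matrix with orthonormal rows. The set of such tuples contains a $\delta$-net, for the operator norm in each factor, of size at most
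$$(3/\delta)^{2n\sum_\ell k_\ell}\le(3/\delta)^S.$$

Suppose that all entries of some box have modulus at most $\delta\|v\|$. Then at a nearby net point, all entries have squared modulus at most $2(d+1)^2\delta^2n^d$. At a fixed net point the $S$ entries are independent standard complex Gaussians. So the probability of this event is at most
$$(3/\delta)^S\big(2(d+1)^2\delta^2n^d\big)^S=2^{-S}\le2^{-2dn}.$$
A union bound over the at most $n^d$ formats gives failure probability at most $2^{-dn}$.

**The infimum.** The function $f_{v,p}(b)$ is affine in $p$, so it suffices to treat the vertices of $\Delta_{n,d}$. By Theorem 1.2(a), this polytope is defined by $2^{O(n^{3/2})}$ inequalities. It therefore has $2^{O(n^{5/2})}$ vertices, all of them rational.

We use Mumford's description of the moment polytope ([NM84]; see also [VW17, (2.4)]). For every rational $p\in\Delta_{n,d}$, there is a nonzero homogeneous polynomial $F$, of some degree $k\ge1$, such that
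$$|F(b\cdot w)|^2=e^{k\,p\cdot x(b)}|F(w)|^2\qquad\text{for all }b\in B\text{ and all tensors }w.$$
Normalize $F$ so that its maximum modulus on the unit sphere is $1$, attained at $w_0$. Then $|F(b\cdot v)|\le\|b\cdot v\|^k$, so
$$\inf f_{v,p}\ge\tfrac1k\log|F(v)|^2 .$$

Write $v=\zeta w_0+v'$ with $v'\perp w_0$. Conditioned on $v'$, we have $|F(v)|=\prod_{i=1}^k|\zeta-\zeta_i|$ for fixed $\zeta_i\in\mathbb C$, and $\zeta$ is a standard complex Gaussian. By the AM–GM inequality,
$$\mathbb E\,|F(v)|^{-1/k}\le\sup_{\zeta'\in\mathbb C}\mathbb E\,|\zeta-\zeta'|^{-1}\le3 .$$
Markov's inequality gives $\inf f_{v,p}\ge-2n^3$ except with probability $3e^{-n^3}$. A union bound over the vertices gives failure probability $O(2^{-n})$. Finally, normalizing $v$ lowers $f_{v,p}$ by at most $\log(2n^d)$. ∎
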